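# Exponential Tilting with Infinite-Variance Weights: Bootstrap Inference and an Arcsine Law for the Optimal Rate in Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a moment condition model is misspecified, the weights of the exponential tilting (ET) and exponentially tilted empirical likelihood (ETEL) estimators can have any tail index $\alpha>1$. If $\alpha<2$, then under smoothness and two-sided tail conditions these estimators converge with rate exponent $1-1/\alpha$, and the misspecification-robust $t$ statistic is not asymptotically standard normal. I propose a different estimator of the same pseudo-true value. Suppose in addition that certain moment generating functions continue analytically off the real axis, as they do for quadratic moment functions under normal mixtures with bounded means and covariances. Then the iid bootstrap without recentering is first-order valid for every $\alpha>1$, and $\alpha$ need not be known. For $\alpha<2$ the new estimator attains, up to an arbitrarily small loss, the larger exponent
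$$\frac2\pi\arcsin\sqrt{1-1/\alpha}.$$
This exponent is locally minimax in every nondegenerate quadratic moment model, at every finite mixture of nonsingular normal laws with $1<\alpha<2$.

## 1 Introduction

This paper develops bootstrap tests and confidence intervals (CI's) for the ET and ETEL pseudo-true values when misspecification is large enough to give the tilting weights an infinite variance. It also determines how fast these values can be estimated. If the usual estimators converge with exponent $x<1/2$, the optimal exponent over normal mixtures is $(2/\pi)\arcsin\sqrt x$, the arcsine distribution function at $x$. Thus ET and ETEL are inefficient, by a power of the sample size, for their own probability limits. Three questions organize the discussion: (i) How much misspecification does the existing theory allow? (ii) Why are the known remedies for heavy tails not enough? (iii) What makes an improvement possible?

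First, ET (Kitamura and Stutzer, 1997; Imbens, Spady, and Johnson, 1998) and ETEL (Schennach, 2007) are regarded as the robust alternatives to empirical likelihood. Schennach proves asymptotic normality under misspecification. Lee (2016) proves asymptotic refinements for a bootstrap that uses a robust variance estimator and no recentering. Both results need moments of the weight $e^{\lambda_0'g(X,\theta_0)}$: at least two for normality, and more than sixteen for the refinements. Lee points out that such conditions limit the degree of misspecification, and Sueishi (2013) shows that without exponential moments the pseudo-true value may not be identified.

These limits are reached quickly. If a normal sample is reweighted to match a variance $m>1$ times its own, the tail index is $m/(m-1)$. Sixteen moments require $m<16/15$, and two require $m<2$, although the pseudo-true value exists for every $m$.

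Second, the iid bootstrap is generally inconsistent for an average with infinite variance (Athreya, 1987). Subsampling is valid in stable domains of attraction (Romano and Wolf, 1999), but it keeps the slow rate. Under moment conditions alone, that rate cannot be improved (Devroye, Lerasle, Lugosi, and Oliveira, 2016).

The closest earlier methods replace the tail by a fitted Pareto law (Peng, 2001; Johansson, 2003; see also Müller, 2020). They gain a power of $n$ when the relative error of the Pareto approximation decays like a power. Tilting weights typically fail this condition, since even in the normal example their tail has a logarithmic factor. For the related problem of inverse probability weighting (Khan and Tamer, 2010), Ma and Wang (2020) and Sasaki and Ura (2022) correct trimming bias by using smoothness of a regression function near a zero denominator.

Lastly, the heavy tail here comes from exponentiating a light-tailed variable. The population first-order conditions (FOC's) are therefore values of moment generating functions. These can be estimated well at smaller, complex tilts and then continued analytically. I use the continuation formula of Carleman (1926); see Aizenberg (1993). The role of harmonic measure in such problems is classical (Trefethen, 2020), and Polyanskiy and Wu (2019) use complex analysis in a similar spirit to find minimax rates in unseen-species problems. To my knowledge, the estimator, its distribution theory, and the matching lower bound are new.

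Section 2 explains the idea. Section 3 defines the estimators and Section 4 the bootstrap. Section 5 states the results, Section 6 applies them to moment matching, and Section 7 concludes. Appendix A contains the lemmas and proofs.

## 2 Asymptotic Normality without a Finite Variance

How can one estimate the limit of ET faster than ET does? This section gives an informal answer. The FOC's involve $F(1)$, where
$$F(z)=E\,he^{zv},\qquad v=\lambda'g(X,\theta),$$
and $h$ has moments of all orders. If $P(v>t)$ behaves like $e^{-\alpha t}$, a sample contains essentially no value of $v$ above $(\log n)/\alpha$. The unobserved part of $F(1)$ is of order $n^{-(1-1/\alpha)}$, and this is the error of ET.

Now let $z$ be complex. For $0<\operatorname{Re}z<\alpha/2$, the sample analogue of $F(z)$ has error of order $n^{-1/2}$. Suppose a bounded analytic function is known to this accuracy on part of the boundary of a domain. Then it is determined to accuracy $n^{-\omega/2}$ at an interior point, where $\omega$ is the harmonic measure of that part.

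Moment conditions give analyticity in the strip $\alpha/2<\operatorname{Re}z<\alpha$. At $z=1$ this yields $\omega/2=1-1/\alpha$. But the moment generating functions of gamma variables and of normal quadratic forms have singularities only on the real axis. The domain is then the half-plane $\operatorname{Re}z>\alpha/2$ with the ray $[\alpha,\infty)$ removed, and $\omega/2$ becomes
$$\gamma(\alpha)=\frac2\pi\arcsin\sqrt{1-1/\alpha}=\frac2\pi\arccos\alpha^{-1/2},\qquad 1<\alpha<2. \tag{2.1}$$
I set $\gamma(\alpha)=1/2$ for $\alpha\ge2$. Note that $\gamma(\alpha)>1-1/\alpha$ for $1<\alpha<2$.

The continuation is linear in the data, so it amounts to replacing $e^v$ by another weight $k_n(v)$. The new weight lets many moderately large observations stand in for the unobserved extreme ones. No single observation dominates, which restores the central limit theorem and the bootstrap.

## 3 Estimators and Test Statistics

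### 3.1 The ET and ETEL Estimators

Let $g=g(x,\theta)$ be the moment function and $G=\partial g/\partial\theta'$. Following Schennach (2007) and Lee (2016), write the FOC's as a just-identified system $n^{-1}\sum_i\psi(X_i,\hat\beta)=0$, where
$$\psi(x,\beta)=e^{v(x,\beta)}h(x,\beta)+h_0(x,\beta),\qquad v(x,\beta)=\lambda'g(x,\theta). \tag{3.1}$$
For ET, $\beta=(\theta',\lambda')'$, $h=(\lambda'G,g')'$, and $h_0=0$. For ETEL, $\beta=(\theta',\lambda',\kappa',\tau)'$ and
$$h=\begin{pmatrix}G'(\kappa+\lambda g'\kappa-\lambda)\\ gg'\kappa-g\\ g\\ 1\end{pmatrix},\qquad h_0=\begin{pmatrix}\tau G'\lambda\\ \tau g\\ 0\\ -\tau\end{pmatrix}.$$
Let $\beta_0$ be the pseudo-true value, let $\partial$ denote differentiation in $\beta$, and put $\Gamma=E\,\partial\psi(X,\beta_0)$. The parameter of interest is the $r$th coordinate $\theta_{0,r}$, and $\ell'$ denotes the $r$th row of $\Gamma^{-1}$.

### 3.2 The Continued Estimator

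Set aside a pilot sample of size $n_0\to\infty$, independent of $X_1,\dots,X_n$. It may be a negligible fraction of the data. Compute ET or ETEL on the pilot sample, let $v_{\max}$ be the largest fitted value of $v$ in it, and put
$$\hat\alpha=(\log n_0)/v_{\max}, \tag{3.2}$$
with $\hat\alpha=\infty$ if $v_{\max}\le0$.

Fix $\varepsilon\in(0,1/10]$. If $\hat\alpha\notin(1,2+\varepsilon/4]$, let $k_n(y)=e^y$. Otherwise, let
$$a=\min\{\hat\alpha,\,2-\varepsilon/4\},\qquad \delta=\varepsilon\gamma(a),\qquad L=(\tfrac12+2\delta)\log n,$$
$$s(z)=\frac2\pi\arcsin\Big(\frac{2z}a-1\Big),\qquad \chi(z)=-s(z)+\delta s(z)^2.$$
The function $s$ maps $\mathbf C\setminus((-\infty,0]\cup[a,\infty))$ conformally onto the strip $|\operatorname{Re}s|<1$. Define
$$k_n(y)=\frac1{2\pi i}\int_{a/2-i\infty}^{a/2+i\infty}e^{zy}\,e^{L\{\chi(z)-\chi(1)\}}\,\frac{dz}{1-z}. \tag{3.3}$$
This function is real and smooth, but need not be positive. Put
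$$\psi_n(x,\beta)=k_n(v(x,\beta))\,h(x,\beta)+h_0(x,\beta).$$
The *continued estimator* $\tilde\beta$ is the root of $\sum_i\psi_n(X_i,\beta)=0$ nearest to the starting value $\hat\beta$. If there is no unique nearest root, set $\tilde\beta=\hat\beta$.

### 3.3 Test Statistics

Let $\tilde\Gamma$ and $\tilde\Psi$ be the sample averages of $\partial\psi_n$ and $\psi_n\psi_n'$ at $\tilde\beta$. Let $\tilde\sigma^2$ be the $r$th diagonal element of $\tilde\Gamma^{-1}\tilde\Psi(\tilde\Gamma')^{-1}$. The $t$ statistic is
$$T=\sqrt n\,(\tilde\theta_r-\theta_{0,r})/\tilde\sigma.$$
With $\psi$ and $\hat\beta$ in place of $\psi_n$ and $\tilde\beta$, this is the statistic $T_{MR}$ of Lee (2016).

## 4 The Bootstrap Procedure

The function $k_n$ is held fixed across resamples, and the moment function is not recentered.

1. Resample $X_1^*,\dots,X_n^*$ independently from the empirical distribution of $X_1,\dots,X_n$.
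2. Compute $\tilde\beta^*$ and $\tilde\sigma^*$ as in Section 3, with starting value $\tilde\beta$.
3. Form $T^*=\sqrt n(\tilde\theta_r^*-\tilde\theta_r)/\tilde\sigma^*$.
4. Take critical values from the conditional distribution $P^*$ of $T^*$ or $|T^*|$.

For example, the symmetric percentile-$t$ CI is $[\tilde\theta_r\pm z^*\tilde\sigma/\sqrt n]$, where $z^*$ is the appropriate quantile of $|T^*|$.

## 5 Main Result

A *ball* means a closed ball of positive radius centered at $\beta_0$. When the argument $\beta$ is omitted from $v$, $h$, or $h_0$, it equals $\beta_0$.

**Assumption 1.**

(a) The observations are iid with law $P$. Also $E\psi(X,\beta_0)=0$, $\Gamma$ is nonsingular, and $\ell'\psi(X,\beta_0)$ is not almost surely zero.

(b) $\hat\beta\to_p\beta_0$, and $\hat\beta$ solves the sample FOC's with probability tending to one.

(c) $g(x,\cdot)$ is three times continuously differentiable on a neighborhood of $\theta_0$. There, $g$ and these derivatives are bounded by a function $D(x)\ge1$ with moments of all orders.

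**Assumption 2.** There is $\alpha\in(1,\infty]$ such that the following hold.

(a) For each $q\in(0,\alpha)$ there is a ball $N$ with $E\sup_{\beta\in N}e^{qv(X,\beta)}<\infty$.

(b) For each $q>\alpha$ and all large $t$, $\;E\big[(\ell'h)^2\,\mathbf 1\{|v-t|\le1\}\big]\ge e^{-qt}$.

For $z$ in the strip $\mathcal S=\{0<\operatorname{Re}z<1\}$, define
$$F(z,\beta)=E\big[h(X,\beta)e^{zv(X,\beta)}\big],\qquad F_1(z,\beta)=E\,\partial\big[h(X,\beta)e^{zv(X,\beta)}\big].$$

**Assumption 3.** For each bounded open set $U$ whose closure lies in $\Omega=\{\operatorname{Re}z>0\}\setminus[\alpha,\infty)$, there is a ball $N$ with the following property. For $\beta\in N$, the functions $F(\cdot,\beta)$ and $F_1(\cdot,\beta)$ extend holomorphically to $\mathcal S\cup U$, and the extensions are bounded on $U\times N$.

Assumption 1 is conventional, and the moment condition in (c) is of the kind used by Lee (2016). Assumption 2 says that $\alpha$ is the tail index of the weight and that large weights affect the coordinate of interest. It does not require regular variation. Assumption 3 is the substantive restriction. It rules out tails that oscillate, such as that of a geometric $v$.

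The first proposition describes the usual estimators. It also shows that conditions on the size of the tail cannot take the place of Assumption 3.

**Proposition 1.** *Suppose Assumptions 1–2 hold with $\alpha<2$.*

*(a) $|\hat\theta_r-\theta_{0,r}|=n^{-(1-1/\alpha)+o_p(1)}$.*

*(b) $T_{MR}$ does not converge in distribution to $N(0,1)$.*

*(c) For each $\eta>0$ there are laws $P_n$ with $1/2\le dP_n/dP\le2$ and $\|P_n^{\otimes n}-P^{\otimes n}\|_{TV}\to0$ that have the following property. For large $n$, the root near $\beta_0$ of the population FOC's under $P_n$ differs from $\beta_0$ by at least $n^{-(1-1/\alpha)-\eta}$ in coordinate $r$.*

The next proposition verifies the assumptions in a nonparametric class. Call $g$ *quadratic* if it is a polynomial of degree at most two in $x$ with coefficients that are $C^3$ in $\theta$. Linear instrumental variables, dynamic panel, and covariance structure models are of this type. Let $H$ be the Hessian of $v(\cdot,\beta_0)$.

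**Proposition 2.** *Let $g$ be quadratic. Let $X=\mu+SZ$, where $Z$ is a standard normal vector and $(\mu,S)$ is bounded, random, and independent of $Z$. Define*
$$1/\alpha=\operatorname{ess\,sup}\ \max\{0,\ \text{largest eigenvalue of }S'HS\},$$
*and suppose $\alpha>1$. Then Assumptions 1(c), 2(a), and 3 hold. If $\Gamma$ is nonsingular and $\ell'h\ne0$ almost surely, Assumption 2(b) also holds.*

The law of $(\mu,S)$ is otherwise arbitrary, and the estimator makes no use of the mixture structure.

**Theorem 1.** *Suppose Assumptions 1–3 hold with any $\alpha\in(1,\infty]$.*

*(a) $\tilde\beta-\beta_0=O_p\big(n^{-(1-4\varepsilon)\gamma(\alpha)}\big)$.*

*(b) $T\to_dN(0,1)$ and $\sup_t|P^*(T^*\le t)-\Phi(t)|\to_p0$. Hence the one-sided, equal-tailed, and symmetric bootstrap CI's have asymptotically exact coverage. The two-sided CI's have length $O_p\big(n^{-(1-4\varepsilon)\gamma(\alpha)}\big)$.*

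*(c) If $\alpha>2+\varepsilon/4$, then $\tilde\beta=\hat\beta$ and $T=T_{MR}$ with probability tending to one.*

For the lower bound, let $g$ be quadratic and let $P_0=\sum_jp_jN(\mu_j,\Sigma_j)$ be a finite mixture of nonsingular normal laws. Label the components so that the first attains the supremum defining $\alpha$. Define the neighborhood
$$\mathcal G_n=\big\{(1-w)P_0+wQ:\ 0\le w\le1/\log n,\ Q\in\mathcal Q\big\},$$
where $\mathcal Q$ is the set of all mixtures of normal laws with mean of norm at most $M$ and covariance at most $\Sigma_1$. For large $n$ and $P\in\mathcal G_n$, the population FOC's have a unique root $\beta(P)$ in a fixed small ball. Write $\theta_r(P)$ for its $r$th coordinate.

**Theorem 2.** *Suppose that under $P_0$ Assumption 1(a) holds, $1<\alpha<2$, and the polynomial $\ell'h$ is not identically zero. Let $M$ be a sufficiently large constant.*

*(a) For every $\eta>0$,*
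$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal G_n}P\big(|\check\theta-\theta_r(P)|>n^{-\gamma(\alpha)-\eta}\big)\ge\tfrac12,$$
*where the infimum is over all estimators based on $n$ observations. Moreover, consider any CI whose coverage over $\mathcal G_n$ is at least $\bar c+o(1)$, with $\bar c>1/2$. Under some $P\in\mathcal G_n$, its length exceeds $n^{-\gamma(\alpha)-\eta}$ with probability at least $2\bar c-1+o(1)$.*

*(b) Theorem 1(a)–(b), with target $\beta(P)$, holds uniformly over $\mathcal G_n$ for any starting value and any independent $\hat\alpha$ that converge in probability to $\beta_0$ and $\alpha$ uniformly over $\mathcal G_n$.*

*Consequently, the minimax rate exponent over $\mathcal G_n$ equals $\gamma(\alpha)$.*

**Remark 1.** The lower bound holds even if $P_0$ and $\alpha$ are known, whereas Theorem 1 uses neither. The theorems determine the exponent, but not factors of order $n^{o(1)}$.

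**Remark 2.** When the pilot selects $k_n(y)=e^y$, one may run the bootstrap of Lee (2016) unchanged. Because the pilot is independent, his refinements then hold conditionally on it, under his assumptions. When (3.3) is used, I claim only first-order validity.

The proof of Theorem 1 compares three quantities with $A_n=e^{-L\chi(1)}$. Moving the contour in (3.3) to the right bounds the bias (Lemma 2). Moving it to the left bounds the moments (Lemma 3). Laplace's method on the original contour bounds the variance from below (Lemma 4). Theorem 2 uses two normal scale mixtures whose mixing densities differ by a rapid oscillation (Lemma 5). The oscillation changes the law of the data far less than it changes the pseudo-true value.

## 6 Application: Matching Population Moments

Hellerstein and Imbens (1999) reweight a survey to match first and second moments from the Census. With ET weights, this is the entropy balancing of Hainmueller (2012). Let $(Y,W)$ be centered, nonsingular, and bivariate normal with $EW^2=1$. Suppose the target population has second moment $m>1$, so that
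$$g(X,\theta)=(Y-\theta,\ W^2-m)'.$$

The ET FOC's give $\lambda_1=0$ and $2\lambda_2=1-1/m$, and $\theta_0$ is the reweighted mean of $Y$. In the sample, $\hat\lambda_2$ is the zero of an increasing function and $\hat\theta$ is a weighted mean, so consistency follows from the law of large numbers. Also,
$$\det\Gamma=-(Ee^v)^2\,E[e^v(W^2-m)^2]\ne0,$$
and $Y$ enters $\ell'h$ with a nonzero coefficient. Proposition 2 applies with $\alpha=m/(m-1)$. For $m>2$ the exponents are as follows.

| $m$ | $\alpha$ | ET: $1/m$ | Optimal: $\frac2\pi\arcsin m^{-1/2}$ |
|---|---|---|---|
| 3 | 1.50 | .333 | .392 |
| 4 | 1.33 | .250 | .333 |
| 10 | 1.11 | .100 | .205 |
| 25 | 1.04 | .040 | .128 |

In terms of exponents, ET needs $u^{-m}$ observations to reach a small error $u$. The optimal exponent of $1/u$ is at most $(\pi/2)\sqrt m$.

Infinite variance does not require a large discrepancy. Let $m=1.1$, and suppose that in a subgroup of probability $w$ the vector $(Y,W)$ is multiplied by three. As $w\to0$, $2\lambda_2\to1/11$ and $\alpha\to11/9$. The two exponents then approach .18 and .28.

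## 7 Conclusion

Under a tail condition and an analyticity condition, one modification of the tilting weight gives valid bootstrap inference on the ET and ETEL pseudo-true values for every tail index above one. In quadratic moment models under normal mixtures, its rate exponent can be made arbitrarily close to the optimal one. The results are asymptotic, and I have not studied finite-sample performance or the choice of $\varepsilon$. The boundary $\alpha=1$ and higher-order accuracy for $\alpha\le2$ remain open.

## A Appendix: Lemmas and Proofs

Write $\mathbb E_n$ and $\mathbb E_n^*$ for sample and bootstrap averages. The letters $C$ and $c$ denote positive constants. By Assumption 1(c), the functions $v,h,h_0$ and their first two derivatives are bounded on a ball by $CD^C$. I use five standard facts, in which $Y,Y_1,Y_2,\dots$ are iid.

* **(F1)** (von Bahr–Esseen; see Petrov, 1995.) For $1\le p\le2$, $E|\mathbb E_nY-EY|^p\le Cn^{1-p}E|Y|^p$.
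* **(F2)** (Kolmogorov–Rogozin; see Petrov, 1995.) Suppose every interval of length $b$ has probability at most $1-u$ under $Y$. Then every such interval has probability at most $C(nu)^{-1/2}$ under $\sum_{i\le n}Y_i$.
* **(F3)** (Giné, Götze, and Mason, 1997.) If $\sum Y_i/(\sum Y_i^2)^{1/2}\to_dN(0,1)$, then $Y$ is in the domain of attraction of the normal law. In particular, $E|Y|^p<\infty$ for all $p<2$.
* **(F4)** (van der Vaart, 1998, Example 19.7 and Corollary 19.35.) If $f(x,\beta)$ and its gradient in $\beta$ are bounded by $B(x)$ on a ball $N$, then $E\sup_N|(\mathbb E_n-E)f|\le C\|B\|_2/\sqrt n$. The constant does not depend on the law.
* **(F5)** (Contraction mapping.) Suppose $\|\Gamma^{-1}(\partial f-\Gamma)\|\le1/2$ on a ball of radius $R$, and $\|\Gamma^{-1}f(\beta_0)\|\le R/2$. Then $f$ has exactly one zero in the ball, and it lies within $2\|\Gamma^{-1}f(\beta_0)\|$ of $\beta_0$.

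### A.1 Proof of Proposition 1

Let $\xi=\ell'\psi(X,\beta_0)$ and $1<q<\min\{\alpha,2\}$. By Hölder's inequality, $B=\sup_N\max_{j\le2}\|\partial^j\psi\|$ is in $L^q$ for a small ball $N$. By (F1), $\mathbb E_n\psi(\beta_0)$ and $\mathbb E_n\partial\psi(\beta_0)-\Gamma$ are $O_p(n^{1/q-1})$. Expanding the FOC's gives
$$\hat\beta-\beta_0=O_p(n^{1/q-1}),\qquad \hat\theta_r-\theta_{0,r}=-\mathbb E_n\xi+O_p(n^{2/q-2}). \tag{A.1}$$
This holds for every $\alpha>1$. From now on $\alpha<2$, and $q$ is close enough to $\alpha$ that $2/q-1<1/\alpha$.

Fix a small $\eta>0$. The event $\{|v-t|\le1\}$ has probability at most $Ce^{-(\alpha-\eta)t}$. The integral of $(\ell'h)^2$ over it is at least $e^{-(\alpha+\eta)t}$, and the part where $|\ell'h|\le e^{-2\eta t}$ contributes at most $Ce^{-(\alpha+3\eta)t}$. By Hölder's inequality, the remaining part has probability at least $e^{-(\alpha+2\eta)t}$ for large $t$. Also, $P(|\ell'h_0|>e^{t/2})$ decays faster than every exponential. Hence there is an event $E_t$ on which $\xi$ has constant sign and
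$$|\xi|\ge e^{(1-3\eta)t},\qquad e^{-(\alpha+3\eta)t}\le P(E_t)\le Ce^{-(\alpha-\eta)t}. \tag{A.2}$$
Since $\eta$ is arbitrary, $P(|\xi|>b)\ge b^{-\alpha-o(1)}$ as $b\to\infty$.

(a) The upper bound follows from (A.1) by letting $q\uparrow\alpha$. For the lower bound, take $b=n^{1/\alpha-\eta}$, so that $nP(|\xi|>3b)\to\infty$. An interval of length $2b$ either misses $[-b,b]$ or lies in $[-3b,3b]$. Thus (F2) gives $P(|\sum\xi_i|\le b)\to0$. For small $\eta$, the remainder in (A.1) is $o_p(b/n)$.

(b) Let $V=(\sum\xi_i^2)^{1/2}$. Then $V\ge b$ with probability tending to one. Let $\hat\sigma^2$ be the robust variance estimator in $T_{MR}$. By (A.1) and $(\sum B_i^2)^{1/2}\le(\sum B_i^q)^{1/q}=O_p(n^{1/q})$,
$$\sqrt n\,\hat\sigma-V=O_p(n^{2/q-1})=o_p(V).$$
Therefore $T_{MR}=-(1+o_p(1))\sum\xi_i/V+o_p(1)$. Since $E|\xi|^p=\infty$ for $p\in(\alpha,2)$, (F3) gives the claim.

(c) Take $t=(1+\eta)(\log n)/(\alpha-\eta)$ and $dP_n\propto(1-\mathbf 1_{E_t}/2)\,dP$. Then $nP(E_t)\to0$, which gives the total variation claim. Also $E[B\mathbf 1_{E_t}]=O(n^{1/q-1})$. By (F5) and Taylor's theorem, coordinate $r$ of the root moves by
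$$\tfrac12E[\xi\mathbf 1_{E_t}]+O(n^{2/q-2}).$$
By (A.2), the first term has modulus at least $n^{-(1-1/\alpha)-O(\eta)}$. Since $\eta$ can be taken arbitrarily small, the claim follows. ∎

### A.2 Proof of Proposition 2

Assumption 1(c) is immediate. Given $\eta>0$, on a small ball we have
$$v\le(1/\alpha+\eta)\|Z\|^2/2+C(1+\|Z\|).$$
This gives Assumption 2(a).

For Assumption 3, condition on $(\mu,S)$ and rotate $Z$ so that
$$v=b_0+\sum_j(b_jZ_j+d_jZ_j^2/2),\qquad |b_j|\le C,\quad -C\le d_j\le1/\alpha+\eta.$$
The integrands of $F$ and $F_1$ are $e^{zv}$ times polynomials in $(z,Z)$ with bounded coefficients. For $z\in\mathcal S$, their conditional expectations equal
$$e^{zb_0}\prod_j(1-zd_j)^{-1/2}\exp\Big\{\frac{z^2b_j^2}{2(1-zd_j)}\Big\}$$
times polynomials with bounded coefficients in $z$ and the $(1-zd_j)^{-1}$.

If $z\in\Omega$ and $d\le1/\alpha$, then $1-zd\notin(-\infty,0]$. By compactness, for small $\eta$ the numbers $1-zd_j$ stay at a positive distance from $(-\infty,0]$, uniformly over $z\in U$. The same is true on $\mathcal S$ when $1/\alpha+\eta<1$. The conditional expectations are therefore holomorphic on $\mathcal S\cup U$, and uniformly bounded on $U$ and on compact subsets of $\mathcal S$. Averaging over $(\mu,S)$ gives Assumption 3.

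For Assumption 2(b), take $\alpha<q'<q$. For some $c>0$, with positive probability the largest eigenvalue exceeds $1/q'$ and the polynomial $\ell'h(\mu+S\,\cdot)$ has a coefficient of modulus at least $c$. On this event and for large $t$, the leading eigendirection contains a point $z_t$ with $v=t$ and $\|z_t\|^2/2\le q't+C\sqrt t$.

Within distance $ct^{-1/2}$ of $z_t$ we have $|v-t|\le1$, and the normal density is at least $\exp(-q't-C\sqrt t)$. Rescale this set to the unit ball and use the equivalence of norms on polynomials of bounded degree. This shows that the Lebesgue integral of $(\ell'h)^2$ over the set is at least $t^{-C}$. Multiplying the bounds gives the result. ∎

### A.3 Lemmas

Lemma 1 shows that the pilot estimates the tail index.

**Lemma 1.** *Under Assumptions 1–2, $\hat\alpha\to_p\alpha$.*

*Proof.* By (A.1), the pilot estimator converges at a polynomial rate. The largest value of $D$ in the pilot sample is $o_p(n_0^\eta)$ for every $\eta>0$. Thus $v_{\max}=\max_iv(X_i,\beta_0)+o_p(1)$.

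Assumption 2(a) gives $P(v>t)\le Ce^{-qt}$ for $q<\alpha$. Assumption 2(b) and Hölder's inequality give $P(v>t)\ge e^{-qt}$ for $q>\alpha$ and large $t$. Hence $v_{\max}/\log n_0\to_p1/\alpha$. ∎

In Lemmas 2–4, Assumptions 1–3 hold, and $\hat\alpha$ is a nonrandom sequence in $(1,2+\varepsilon/4]$ converging to $\alpha$. Then
$$a\to a_\infty=\min\{\alpha,2-\varepsilon/4\}\in(1,\alpha].$$
Also $\delta$ has a positive limit, $\delta\le1/20$, and $L\le0.6\log n$. Since $s(1)=1-2\gamma(a)\in(0,1)$, the number $A_n=e^{-L\chi(1)}$ satisfies
$$1\le A_n\le n^{1/2-\gamma(a)+2\delta}. \tag{A.3}$$
I will use
$$\operatorname{Re}\chi=-\operatorname{Re}s+\delta(\operatorname{Re}s)^2-\delta(\operatorname{Im}s)^2. \tag{A.4}$$
Because $|\sin u|\le e^{|\operatorname{Im}u|}$, we have $|\operatorname{Im}s(z)|\ge(2/\pi)\log|2z/a-1|$. Hence $e^{-\delta(\operatorname{Im}s)^2}$ decays faster than every power of $|z|$. This justifies differentiating (3.3), applying Fubini's theorem to it, and shifting its contour within $\mathcal S$.

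**Lemma 2.** *There is a ball $N$ such that, for large $n$,*
$$\sup_{\beta\in N}\big(\|E\psi_n-E\psi\|+\|E\,\partial\psi_n-E\,\partial\psi\|\big)\le A_nn^{-1/2-\delta}.$$

*Proof.* By Fubini's theorem,
$$E[k_n(v)h]=\frac{A_n}{2\pi i}\int_{\operatorname{Re}z=a/2}F(z,\beta)\,e^{L\chi(z)}\frac{dz}{1-z},$$
where $v$ and $h$ are evaluated at $\beta$. The line of integration is $\operatorname{Re}s=0$. Choose constants $R$ and $\eta>0$ such that, for large $n$,
$$\delta R^2\ge1,\qquad \eta\le\delta/2,\qquad s(1)<1-2\eta.$$

Consider the rectangle $0\le\operatorname{Re}s\le1-\eta$, $|\operatorname{Im}s|\le R$. Its image under $z=(a/2)\{1+\sin(\pi s/2)\}$ is $aK$, where $K$ is a fixed compact subset of $\{\operatorname{Re}z>0\}\setminus[1,\infty)$. Since $a_\infty\le\alpha$, we have $a_\infty K\subset\Omega$. Thus for large $n$ all the sets $aK$ lie in a single set $U$ as in Assumption 3.

Replace the left side of the rectangle by its other three sides. The pole at $z=1$ contributes $F(1,\beta)$, which equals $E[he^v]$ by continuity as $z\uparrow1$. It remains to bound the integral over the new contour.

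By (A.4), $\operatorname{Re}\chi\le-(1-\eta-\delta)$ on the right side and $\operatorname{Re}\chi\le-1$ on the two horizontal sides. These sides have bounded length and stay away from $z=1$. On the two remaining rays, $F$ is bounded and
$$|e^{L\chi}|\le e^{-(L-1)}e^{-\delta(\operatorname{Im}s)^2}.$$
The total error is therefore at most $CA_ne^{-(1-3\delta/2)L}$. Since
$$(1-\tfrac32\delta)(\tfrac12+2\delta)=\tfrac12+\tfrac54\delta-3\delta^2\ge\tfrac12+1.1\delta,$$
the error is $o(A_nn^{-1/2-\delta})$. The same argument applies to $F_1$, which is $O(1+|z|)$ on the rays. ∎

**Lemma 3.** *Let $M_n=\sup_{\beta\in N}\max_{j\le2}\|\partial^j\psi_n(X,\beta)\|$. For a small ball $N$ and large $n$,*
$$\|M_n\|_2\le A_nn^{\delta},\qquad \|M_n\|_4\le A_nn^{0.21}.$$

*Proof.* Shift the contour to $\operatorname{Re}z=x$, where $0<x<a/2$. The identity $\operatorname{Re}\sin(u+it)=\sin u\cosh t$ shows that on this line
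$$-b\le\operatorname{Re}s\le0,\qquad b=\frac2\pi\arcsin\Big(1-\frac{2x}a\Big).$$
By (A.4), $|k_n^{(j)}(y)|\le CA_ne^{L(b+\delta b^2)}e^{xy}$ for $j\le2$. Consequently,
$$M_n\le CA_ne^{L(b+\delta b^2)}D^C\Big(1+\sup_Ne^{xv}\Big).$$

For $p\in\{2,4\}$ take $x=a/p-\eta$. Then $px\le\alpha-\eta$ for large $n$. By Assumption 2(a) and Hölder's inequality, $D^C(1+\sup_Ne^{xv})$ is bounded in $L^p$ if $N$ is small.

As $\eta\downarrow0$, $b$ tends to $0$ for $p=2$ and to $1/3$ for $p=4$. Since $0.6\,(1/3+1/180)<0.21$, a small fixed $\eta$ gives both bounds. ∎

**Lemma 4.** *Let $\xi_n=\ell'\psi_n(X,\beta_0)$ and $\sigma_n=\|\xi_n\|_2$. For large $n$, $\sigma_n\ge A_nn^{-\delta/2}$.*

*Proof.* On the line $z=a/2+it$ we have $s=i\omega(t)$, where
$$\omega(t)=\frac2\pi\operatorname{arcsinh}\frac{2t}a=\frac{4t}{\pi a}+O(|t|^3).$$
Therefore
$$k_n(y)=\frac{A_ne^{ay/2}}{2\pi}\int_{-\infty}^\infty\frac{\exp\{i(ty-L\omega(t))-\delta L\omega(t)^2\}}{1-a/2-it}\,dt.$$

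Put $y_n=4L/(\pi a)$ and let $|y-y_n|\le1$. The range $|t|>1$ contributes $O(e^{-cL})$ to the integral. On $|t|\le1$, substitute $t=u/\sqrt L$. The phase is $O((|u|+|u|^3)/\sqrt L)$, and the integrand is bounded by $Ce^{-cu^2}$. Dominated convergence gives
$$k_n(y)\ge cA_nL^{-1/2}e^{ay_n/2},\qquad |y-y_n|\le1.$$

Let $I=\mathbf 1\{|v-y_n|\le1\}$. Assumption 2(b) yields
$$\|k_n(v)\,\ell'h\,I\|_2\ge A_ne^{-(\alpha-a)y_n/2}\,n^{-o(1)}.$$
By Assumption 2(a) and Hölder's inequality, $\|\ell'h_0I\|_2\le e^{-\alpha y_n/2}n^{o(1)}$, which is of smaller order.

If $\alpha\le2-\varepsilon/4$, then $\alpha-a\to0$ and the lemma follows. Otherwise, for large $n$ we have $a=2-\varepsilon/4$, $\alpha-a\le\varepsilon/2$, and $y_n\le0.4\log n$. Then $(\alpha-a)y_n/2\le0.1\varepsilon\log n$, whereas $\delta/2\ge\varepsilon(1-1/a)/2\ge0.24\varepsilon$. ∎

The last lemma provides the perturbation for the lower bound. For $\nu\ge0$ and $u\ne0$, define
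$$\Lambda_\nu(u)=\int_0^\infty\exp\{-\tfrac12u^2\cosh^2(t/2)\}\cos(\nu t)\,dt,\qquad J_\nu(f)=\int_{\mathbf R}f\Lambda_\nu\,du.$$
The functions $\Lambda_0\pm\Lambda_\nu$ are positive mixtures of centered normal densities with variance at most one. Their total masses are bounded uniformly in $\nu$.

**Lemma 5.**

*(a) $J_\nu(u^{2j})>0$ and $J_\nu(u^{2j+1})=0$ for all $j\ge0$.*

*(b) For $\zeta\in(0,1)$, $\;J_\nu(e^{\zeta u^2/2})=\exp\{-2\nu\arccos\sqrt\zeta+o(\nu)\}$ as $\nu\to\infty$.*

*(c) Let $0<\zeta<\zeta'<1$. If $f$ is entire and $|f(u)|\le e^{\zeta|u|^2/2}$ on $\mathbf C$, then $|J_\nu(f)|\le CJ_\nu(e^{\zeta'u^2/2})$, where $C$ depends only on $\zeta$ and $\zeta'$.*

*(d) For $\vartheta\in(0,\pi/2)$ and $x_0\in\mathbf R$, $\;\int\Lambda_\nu(u)^2e^{(x_0+u)^2/2}\,du\le Ce^{-2\vartheta\nu}$.*

*Proof.* (a) Odd moments vanish by symmetry. For even moments, integrate in $u$ first and use the beta integral (Olver et al., 2010, 5.12.7). With $(x)_j$ the rising factorial,
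$$J_\nu(u^{2j})=\sqrt{2\pi}\,\frac{(2j)!}{2^jj!}\int_0^\infty\frac{\cos\nu t\;dt}{\cosh^{2j+1}(t/2)}=\frac{\pi\sqrt{2\pi}}{\cosh\pi\nu}\cdot\frac{2^j\,|(\frac12+i\nu)_j|^2}{j!}>0.$$

(b) Termwise integration is allowed here and in (c), because $|\Lambda_\nu|\le\Lambda_0$ and $J_0(e^{\zeta u^2/2})<\infty$ for $\zeta<1$. It gives
$$J_\nu(e^{\zeta u^2/2})=\frac{\pi\sqrt{2\pi}}{\cosh\pi\nu}\;{}_2F_1(\tfrac12+i\nu,\tfrac12-i\nu;1;\zeta).$$
Write $\zeta=\sin^2(\phi/2)$ with $0<\phi<\pi$. By Mehler's formula for the conical function (Olver et al., 2010, Section 14.20), the hypergeometric factor equals
$$\frac2\pi\int_0^\phi\frac{\cosh\nu t\;dt}{\sqrt{2(\cos t-\cos\phi)}}=e^{\nu\phi+o(\nu)}.$$
Finally, $\pi-\phi=2\arccos\sqrt\zeta$.

(c) By Cauchy's inequality and Stirling's formula, the coefficient of $u^{2j}$ in $f$ has modulus at most $(e\zeta/(2j))^j\le C(\zeta'/2)^j/j!$. Now apply (a).

(d) We have $\Lambda_\nu(u)=e^{-u^2/4}K_{i\nu}(u^2/4)$, where $K_{i\nu}(y)=\frac12\int_{\mathbf R}e^{-y\cosh t+i\nu t}dt$. Shifting $t$ to $t+i\vartheta$ gives $|K_{i\nu}(y)|\le e^{-\vartheta\nu}K_0(y\cos\vartheta)$. The integrand in (d) is thus at most
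$$Ce^{-2\vartheta\nu}K_0\big(\tfrac14u^2\cos\vartheta\big)^2e^{x_0u}.$$
This is integrable, since $K_0$ is logarithmic at zero and decays exponentially. ∎

### A.4 Proof of Theorem 1

Part (c) follows from Lemma 1 and Assumption 1(b). For (a) and (b), condition on the pilot. By Lemma 1 and a subsequence argument, it suffices to treat a nonrandom sequence $\hat\alpha\to\alpha$ along which the same case of the definition of $k_n$ always applies.

In both cases there are a ball $N$, a number $p\in(2,4]$, and a sequence $e_n=O(n^{-(1-4\varepsilon)\gamma(\alpha)})$ such that
$$\sup_N\big(\|E\psi_n-E\psi\|+\|E\,\partial\psi_n-E\,\partial\psi\|\big)=o(\sigma_n/\sqrt n), \tag{A.5}$$
$$\|M_n\|_2\le C\sqrt n\,e_n,\qquad e_n^2=o(\sigma_n/\sqrt n), \tag{A.6}$$
$$EM_n^p=o(n^{p/2-1}\sigma_n^p). \tag{A.7}$$

If $k_n(y)=e^y$, then $\alpha>2$. Take $e_n=n^{-1/2}$ and $2<p<\min\{\alpha,4\}$.

Otherwise, take $e_n=A_nn^{-1/2+\delta}$ and $p=4$. By (A.3),
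$$e_n\le n^{-(1-3\varepsilon)\gamma(a)}\le n^{-7\delta}.$$
This gives the stated order of $e_n$, because either $\gamma(a)\to\gamma(\alpha)$, or $a=2-\varepsilon/4$ and $\gamma(a)\ge1-1/a\ge(1-\varepsilon/7)/2$. Lemmas 2–4 give (A.5) and (A.6). They also give (A.7), since
$$\frac{EM_n^4}{n\sigma_n^4}\le n^{0.84+2\delta-1}\le n^{-0.06}.$$

*Linearization.* Work under the joint law of the sample and the resample, and let $\mathbb A$ be either $\mathbb E_n$ or $\mathbb E_n^*$. Apply (F4) once to the sample, and once conditionally to the resample. Together with (A.5), (A.6), and $\sigma_n\le C\|M_n\|_2$, this yields
$$\mathbb A\psi_n(\beta_0)=O_p(e_n),\qquad \sup_N\|\mathbb A\,\partial\psi_n-E\,\partial\psi\|=O_p(e_n).$$
The map $\beta\mapsto E\,\partial\psi(X,\beta)$ is Lipschitz near $\beta_0$ because $\alpha>1$. After shrinking $N$, (F5) shows that with probability tending to one $\mathbb A\psi_n$ has exactly one root in $N$, at distance $O_p(e_n)$ from $\beta_0$. Since the starting values are consistent, this root is $\tilde\beta$ or $\tilde\beta^*$, respectively. This proves (a).

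Taylor's theorem now gives
$$\tilde\theta_r-\theta_{0,r}=-\mathbb E_n\xi_n+O_p(e_n^2),\qquad \tilde\theta_r^*-\theta_{0,r}=-\mathbb E_n^*\xi_n+O_p(e_n^2).$$

*Studentization.* Both estimated Jacobians equal $\Gamma+O_p(e_n)$. By the triangle inequality in $L^2(\mathbb A)$, the corresponding $\tilde\sigma$ or $\tilde\sigma^*$ differs from $(\mathbb A\xi_n^2)^{1/2}$ by
$$O_p(e_n)\,(\mathbb AM_n^2)^{1/2}=O_p(\sqrt n\,e_n^2)=o_p(\sigma_n).$$
By (A.7) and (F1) with exponent $p/2$, applied to the sample and conditionally to the resample, $\mathbb A\xi_n^2/\sigma_n^2\to_p1$.

*Limits.* By (A.5), $E\xi_n=o(\sigma_n/\sqrt n)$. Therefore
$$T=-\frac{\sqrt n(\mathbb E_n-E)\xi_n}{\sigma_n}+o_p(1),\qquad T^*=-\frac{\sqrt n(\mathbb E_n^*-\mathbb E_n)\xi_n}{\sigma_n}+o_p(1).$$
Condition (A.7) implies Lyapunov's condition for the first sum. For the second, the conditional variance tends to one in probability, and Markov's inequality gives $\mathbb E_n|\xi_n|^p=o_p(n^{p/2-1}\sigma_n^p)$. The conditional Lyapunov condition thus holds in probability. Terms that are $o_p(1)$ under the joint law are also negligible under $P^*$ in probability.

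This proves both limits in (b). The bootstrap quantiles converge to normal quantiles and $\tilde\sigma/\sqrt n=O_p(e_n)$, which gives the claims on coverage and length. ∎

### A.5 Proof of Theorem 2

A component with covariance at most $\Sigma_1$ can be written with $S=\Sigma_1^{1/2}S_0$ and $\|S_0\|\le1$. The eigenvalues of $S'HS$ are then at most $1/\alpha$. Hence $E_Q\psi$ and its first two derivatives are bounded near $\beta_0$, uniformly over $Q\in\mathcal Q$. By (F5), $\beta(P)$ is well defined and $\beta(P)-\beta_0=O(w)$.

**Part (b).** Take any sequence $P_n\in\mathcal G_n$. The bounds for Assumptions 1(c), 2(a), and 3 in the proof of Proposition 2 depend only on bounds for $(\mu,S)$ and for the eigenvalues. They therefore hold uniformly for large $n$, on balls of fixed radius around $\beta(P_n)$.

Assumption 2(b) also holds uniformly for large $n$. Indeed, the first component has weight at least $p_1/2$, its largest eigenvalue tends to $1/\alpha$, and the polynomial $\ell'h$ tends to a nonzero limit. The inverse Jacobians are bounded.

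Lemmas 2–4 and Section A.4 depend on the law only through these bounds, and use only the consistency of the starting value and of $\hat\alpha$. They therefore apply along $P_n$.

**Part (a).** Write $\gamma=\gamma(\alpha)$. Choose affine coordinates $(x_1,x_2)$, with $x_1$ scalar, in which the first component is $N(0,I)$ and
$$v=\frac{x_1^2}{2\alpha}+bx_1+v_2(x_2).$$
Let $\Delta_\nu$ be the signed product measure under which $u=x_1-x_0$ has density $\Lambda_\nu$ and $x_2\sim N(\mu_\circ,I)$. The constants $x_0$ and $\mu_\circ$ are chosen in Step 1. Let $f_\beta(u)$ be the integral of $\psi((x_0+u,x_2),\beta)$ over $x_2$, and put
$$d(\beta)=\int\psi(\cdot,\beta)\,d\Delta_\nu=J_\nu(f_\beta).$$

*Step 1: a lower bound for $|\ell'd(\beta_0)|$.* We have
$$\ell'f_{\beta_0}(u)=\Pi(x_0+u)\exp\Big\{\frac{(x_0+u)^2}{2\alpha}+b(x_0+u)\Big\}+\Pi_0(u),$$
where $\Pi(x_1)=\int\ell'h\,e^{v_2}\,dN(\mu_\circ,I)$ and $\Pi_0$ are polynomials. By completeness of the normal location family, some $\mu_\circ$ makes $\Pi$ nonzero. After a change of sign, its leading coefficient is positive.

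Choose $x_0$ so large that $b+x_0/\alpha>0$ and all coefficients of $\Pi(x_0+\cdot)$ up to its degree are positive. Each Taylor coefficient of $\ell'f_{\beta_0}-\Pi_0$ is then at least the corresponding coefficient of $ce^{u^2/(2\alpha)}$. By Lemma 5(a),
$$J_\nu(\ell'f_{\beta_0}-\Pi_0)\ge cJ_\nu(e^{u^2/(2\alpha)}).$$
By Lemma 5(b)–(c) with $\zeta'<1/\alpha$, the term $J_\nu(\Pi_0)$ is of smaller order. Thus
$$|\ell'd(\beta_0)|\ge e^{-\pi\gamma\nu-o(\nu)}. \tag{A.8}$$
Take $M$ at least as large as the norm of the point $(x_0,\mu_\circ)$ in the original coordinates.

*Step 2: an upper bound for $d$.* Let $1/\alpha<\zeta<\zeta'<1$. For $\beta$ in a small ball $N$, the functions $f_\beta$ and $\partial f_\beta$ are entire in $u$ and bounded by $Ce^{\zeta|u|^2/2}$. To see this, fix $\zeta_0\in(1/\alpha,\zeta)$ and note that for complex $u$,
$$\operatorname{Re}v\le\zeta_0(|u|^2+\|x_2\|^2)/2+C.$$
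Lemma 5(b)–(c) gives
$$\bar d:=\sup_N(\|d\|+\|\partial d\|)\le\exp\{-2\nu\arccos\sqrt{\zeta'}+o(\nu)\}. \tag{A.9}$$
Fix $\eta>0$ and put $w=n^{-\eta}$ and $\nu=(\log n)/(2\vartheta)$. Take $\vartheta$ close to $\pi/2$ and $\zeta'$ close to $1/\alpha$. Then (A.8) and (A.9) imply, for large $n$,
$$|\ell'd(\beta_0)|\ge n^{-\gamma-\eta/3},\qquad \bar d\le n^{-\gamma+\eta/3}.$$

*Step 3: two indistinguishable laws.* Let $m_\pm$ be the densities of $P_0+w(\Delta_0\pm\Delta_\nu)$, and let $P_\pm$ be their normalizations. Both laws lie in $\mathcal G_n$ for large $n$. Since $m_\pm$ are at least $p_1$ times the standard normal density, Lemma 5(d) gives
$$\int(\sqrt{m_+}-\sqrt{m_-})^2\le Cw^2e^{-2\vartheta\nu}=o(1/n).$$
Both masses are at least one, so normalization changes this bound by at most a constant factor. Hence $\|P_+^{\otimes n}-P_-^{\otimes n}\|_{TV}\to0$.

*Step 4: separation.* Let $\beta_\pm=\beta(P_\pm)=\beta_0+O(w)$ and $\bar\psi(\beta)=\int\psi\,d(P_0+w\Delta_0)$. The FOC's read $\bar\psi(\beta_\pm)\pm w\,d(\beta_\pm)=0$. Subtracting one from the other gives
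$$\{\Gamma+O(w)\}(\beta_+-\beta_-)=-w\{d(\beta_+)+d(\beta_-)\}.$$
Therefore
$$\theta_r(P_+)-\theta_r(P_-)=-2w\,\ell'd(\beta_0)+O(w^2\bar d).$$
The remainder is $O(wn^{-\gamma-2\eta/3})$, which is of smaller order than the first term. The two parameter values thus differ by at least $n^{-\gamma-4\eta/3}$ for large $n$.

For any estimator, the two events $\{|\check\theta-\theta_r(P_\pm)|\le n^{-\gamma-2\eta}\}$ are then disjoint. By Step 3, their probabilities under the respective laws sum to at most $1+o(1)$. Likewise, a CI with coverage at least $\bar c+o(1)$ under both laws contains both values with $P_+$-probability at least $2\bar c-1+o(1)$. Since $\eta$ is arbitrary, part (a) follows.

The final assertion follows from (a) and (b), because $\varepsilon$ is arbitrary and the constants $\beta_0$ and $\alpha$ are admissible choices in (b). ∎
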